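\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Model-Free Operator Learning for American Options\\ at the Optimal Rate}
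\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many training payoffs are needed to learn American option prices when the underlying model is unknown. The process may be any square-integrable semimartingale in $\R^d$, in any filtration, and exercise is allowed in continuous time. For convex Lipschitz payoffs drawn from an arbitrary distribution, $d\varepsilon^{-2}$ prices suffice for accuracy $\varepsilon$, up to logarithms, and every model of bounded norm that fits these prices achieves it. The exponent $2$ is optimal in every dimension, and the factor $d$ is optimal in high dimension. We also obtain the optimal rates for noisy prices and for Bermudan options, the bound $d\varepsilon^{-3}$ for general Lipschitz payoffs, and algebraic rates for price surfaces and exercise rules. In contrast, the maximum price over an unknown family of models cannot be learned at any algebraic rate. The main tool is a Gaussian inequality for reflection at an obstacle. It gives a generalization bound for a class of ReLU branch networks that depends on neither depth nor width.
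\end{abstract}

\section{Introduction}
A neural operator is fitted to finitely many input--output pairs and is then applied to inputs it has never seen \cite{chen,lu}. Bayraktar, Feng, Zhang and Zhang \cite{bfzz} brought this approach to American options, where the input is a payoff and the output is its price. They proved an approximation theorem along general stochastic processes, with network sizes exponential in a power of $1/\varepsilon$. They also observed that a network trained on a basket of puts finds the exercise boundary for new strikes. Their theorem shows that a good network exists. It leaves open whether training on a basket of moderate size determines the prices of new payoffs.

The general theory is discouraging. For Lipschitz operators, the generalization bounds of \cite{liu} decay logarithmically in the sample size. Exponential lower bounds are known for both the number of parameters \cite{ls} and the amount of data \cite{klm}. Algebraic rates require more structure, such as holomorphy \cite{adm}, which optimal stopping does not have. Approximation results for FBSDEs and for convex monotone semigroups are given in \cite{fk,bss}. For optimal stopping, \cite{gonon,cg} avoid the curse of dimensionality for a given model and payoff, and \cite{gm} bounds the generalization error of parametric policies trained on sample paths. Among works that start from prices, \cite{eh} recovers a one-dimensional diffusion from perpetual puts, and \cite{lz} studies minimax recovery of a distribution and of prices from random basket quotes.

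To our knowledge, no algebraic rate is known for American prices without a restriction on the dynamics. A European price is linear in the payoff and depends on one marginal law. An American price is nonlinear, and it depends on the law of the whole path and on the filtration \cite{hn}. The unknown thus includes arbitrarily many hidden factors and the timing of all information about them. In this paper we show that this freedom does not worsen the dimension-free European rate $d\varepsilon^{-2}$ for convex payoffs. The table gives the number of exact prices needed for root-mean-square error $\varepsilon$ on a new payoff, under the worst payoff distribution and with logarithmic factors omitted.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Payoffs, exercise} & \textbf{Unknown} & \textbf{Sufficient} & \textbf{Necessary}\\
\hline
convex, any time & semimartingale & $d\varepsilon^{-2}$ & $\varepsilon^{-2+o(1)}$ for every $d\ge1$\\
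 & & & $d\varepsilon^{-2}$ for $d\gtrsim\log(1/\varepsilon)$\\
Lipschitz, $m$ dates & adapted process & $md\varepsilon^{-2}$ & $md\varepsilon^{-2}$ for $d\gtrsim\log(m/\varepsilon)$\\
Lipschitz, any time & semimartingale & $d\varepsilon^{-3}$ & as for convex payoffs\\
convex, any time & family of martingales & & $\exp(c\varepsilon^{-1/2})$ for $d=1$\\
\hline
\end{tabular}
\end{center}

In the last row the price is the maximum over the family. That functional is still monotone, sublinear and Lipschitz, so these properties cannot explain the other rows.

The proof bounds the Gaussian complexity of all American prices by treating the dynamic programming recursion as a deep network. The layer-by-layer argument of Golowich, Rakhlin and Shamir \cite{grs} produces the square root of the depth. This is the right order for Bermudan options, and our bound in that case is an analogue of theirs, but it diverges in continuous time. The new step is Lemma \ref{lem:reflect}, which charges each layer only for the early exercise premium that it adds. It combines the monotonicity behind the stability estimate for reflected BSDEs, see \cite{ek} and \cite[Section 6]{bfzz}, with a discrete form of the Gaussian change of variables for injective shifts \cite{uz}.

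Section \ref{sec:assm} fixes the models, payoffs and data, and Section \ref{sec:arch} describes the networks. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:op} treats price surfaces and exercise rules. Section \ref{sec:scope} records what remains open.

\section{Assumptions}\label{sec:assm}
We write $|x|$, $\|x\|_1$ and $\|x\|_\infty$ for the Euclidean, $\ell^1$ and maximum norms. The operations $\vee$ and $(\cdot)^+$ act coordinatewise. Constants $C,c>0$ are absolute unless stated otherwise. The sample size is $n\ge3$, and $\gamma$ is a standard Gaussian vector in $\R^n$.

\begin{definition}[Model]
A model consists of a set $I\subset[0,1]$ of exercise dates, either finite or a compact interval, a filtered probability space indexed by $I$, and a right-continuous adapted process $X$ in $\R^d$ with $X^*:=\sup_{t\in I}|X_t|\in L^2$. Its price functional is
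\[
V_X(g):=\sup_\tau\E[g(\tau,X_\tau)],
\]
where $\tau$ runs over the stopping times with values in $I$. Its norm is
\[
\|X\|:=\inf\big\{\|M_{\max I}\|_{L^2}+\|\mathrm{TV}(A)\|_{L^2}\big\}\in[0,\infty].
\]
The infimum is over decompositions $X=M+A$, where $M$ is a right-continuous martingale and $A$ is adapted, starts from $0$ and has total variation $\mathrm{TV}(A)$.
\end{definition}

The filtration is part of the model and may be larger than that of $X$. Doob's inequality and the orthogonality of martingale increments give, for the increments $\Delta_jX=X_{t_{j+1}}-X_{t_j}$ along any grid in $I$,
\begin{equation}\label{eq:norm}
\|X^*\|_{L^2}\le2\|X\|,\qquad
\sum_j\E\big|\E[\Delta_jX\mid\cF_{t_j}]\big|\le\|X\|,\qquad
\sum_j\E|\Delta_jX|^2\le\|X\|^2 .
\end{equation}

\begin{definition}[Input spaces]
Let $\cG$ be the set of $g:[0,1]\times\R^d\to\R$ with $|g(0,0)|\le1$ and
\[
|g(t,x)-g(s,y)|\le|t-s|+|x-y|.
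\]
For $\kappa\ge0$, let $\cG_\kappa$ consist of those $g\in\cG$ for which $g(t,\cdot)+\frac\kappa2|\cdot|^2$ is convex for every $t$.
\end{definition}

After a change of units, $\cG_0$ contains puts, calls, straddles, basket options and max-calls, written in discounted prices. An example is $(Ke^{-rt}-\ip wx)^+$. A stochastic discount factor can be included among the coordinates of $X$.

\begin{assumption}\label{ass:setting}
The admissible payoffs, the admissible models and the rate $\rho_n$ are given by one of the following settings.
\begin{align*}
&\text{\rm(C)}&&g\in\cG_\kappa,&&\|X\|\le1,&&\rho_n=\big((1+\kappa)d\log n/n\big)^{1/2};\\
&\text{\rm(B)}&&g\in\cG,&&\#I\le m,\ \ \|X^*\|_{L^2}\le2,&&\rho_n=\big(md\log n/n\big)^{1/2};\\
&\text{\rm(L)}&&g\in\cG,&&\|X\|\le1,&&\rho_n=\big(d\log n/n\big)^{1/3}.
\end{align*}
We denote by $\cV$ the set of price functionals of admissible models.
\end{assumption}

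In each setting $|g(t,X_t)|\le2+X^*$, so $|V|\le4$ for $V\in\cV$. The set $\cG$ is compact for locally uniform convergence, and $\cV$ is equicontinuous on it. Hence $\cV$ is separable in the uniform norm, and the suprema below are measurable.

\begin{assumption}\label{ass:data}
The training payoffs $g_1,\dots,g_n$ are independent samples from an arbitrary law $\mu$ on the admissible payoffs. For an unknown $V\in\cV$ we observe
\[
P_i=V(g_i)+\sigma\gamma_i,\qquad i=1,\dots,n,
\]
where $\sigma\in[0,1]$ and $\gamma$ is independent of the payoffs. The empirical law of the $g_i$ is $\mu_n$.
\end{assumption}

We use two results from learning theory. The first is the symmetrization bound of \cite{bm}. The second is \cite[Theorem 1]{sst} for the squared loss. They are usually stated for Rademacher averages, which are at most $\sqrt{\pi/2}$ times the Gaussian averages.

\begin{lemma}[\cite{bm,sst}]\label{lem:known}
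Let $\cH=-\cH$ be a separable class of functions bounded by $8$, and let $\rho\ge n^{-1/2}$. Suppose that $\E\sup_{h\in\cH}\frac1n\sum_i\gamma_ih(g_i)\le\rho$ for every choice of $g_1,\dots,g_n$. Then, with probability at least $1-\delta$ over an independent sample from $\mu$, every $h\in\cH$ satisfies
\begin{align*}
\|h\|_{L^1(\mu)}&\le\|h\|_{L^1(\mu_n)}+C\rho+C\sqrt{\log(2/\delta)/n},\\
\|h\|^2_{L^2(\mu)}&\le2\|h\|^2_{L^2(\mu_n)}+C\rho^2\log^3n+C\log(2/\delta)/n .
\end{align*}
\end{lemma}

\section{Branch Network Architecture}\label{sec:arch}
A branch network reads the payoff at finitely many sensors \cite{lu,bfzz}. We use one layer for each exercise date. The parameters are dates $t_0<\dots<t_k$, sensors $x_{j,a}\in\R^d$ indexed by the finitely many neurons $a$ of layer $j$, stochastic matrices $W^j$ and a probability vector $w$. Set $y_{k,a}=g(t_k,x_{k,a})$ and
\begin{equation}\label{eq:net}
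y_{j,a}=g(t_j,x_{j,a})+\mathrm{ReLU}\Big(\sum_{a'}W^j_{aa'}\,y_{j+1,a'}-g(t_j,x_{j,a})\Big),\qquad j<k .
\end{equation}
The output is $\sum_aw_ay_{0,a}$. We call this a \emph{Snell network}.

The output equals $V_X(g)$ for $X_{t_j}=x_{j,a_j}$, where $(a_j)$ is the Markov chain with initial law $w$ and transition matrices $W^j$, in its own filtration. Different neurons may share a sensor, which is how hidden factors are represented. The network is \emph{admissible} if this model is. In settings (C) and (L) this restricts neither depth nor width.

\begin{lemma}\label{lem:dense}
For $V\in\cV$ and $g_1,\dots,g_n\in\cG$, the vector $(V(g_i))_{i\le n}$ is a limit of output vectors of admissible Snell networks.
\end{lemma}

\begin{proof}
Round stopping times up to a fine grid containing both endpoints of $I$. By right continuity and dominated convergence, we may assume that $I=\{t_0,\dots,t_k\}$. In (C) and (L), fix a decomposition $X=M+A$ that nearly attains the norm. Let $Y_j\in\R^n$ be the vector of Snell envelopes of the $n$ payoffs.

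Choose finite $\sigma$-fields $\cF_j^l\subset\cF_{t_j}$, increasing in $j$ and $l$, such that $X_{t_j}$, $M_{t_j}$ and $\E[Y_{j+1}\mid\cF_{t_j}]$ are measurable for $\bigvee_l\cF_j^l$. Put $X^l_j=\E[X_{t_j}\mid\cF^l_j]$. This model is a Snell network whose neurons are the atoms of positive probability. By martingale convergence and backward induction, $X_j^l\to X_{t_j}$ and the Snell envelopes converge to $Y_j$, both in $L^2$. Moreover, $\E[M_{t_j}\mid\cF_j^l]$ is an $(\cF^l_j)_j$-martingale, and $\E[A_{t_j}\mid\cF_j^l]\to A_{t_j}$ in $L^2$. Multiplying $X^l$ by a factor arbitrarily close to $1$ therefore makes it admissible for large $l$, with an arbitrarily small change in prices.
\end{proof}

The \emph{least squares estimator} $\widehat V$ is a measurably chosen admissible Snell network whose training loss $\frac1n\sum_i(P_i-\widehat V(g_i))^2$ is within $1/n$ of the infimum over all such networks.

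\section{Data scaling of operator learning}\label{sec:upper}

\subsection{One Layer}
A layer of \eqref{eq:net} replaces a vector $v\in\R^n$ of continuation values by $v\vee b$, where $b$ collects the $n$ payoffs at one sensor. For a general $v$ depending on $\gamma$, the premium $u=v\vee b-v$ can be strongly correlated with $\gamma$. The next lemma shows that at the \emph{maximizing} $v$, the upper tail of $\ip\gamma u$ obeys the same bound as if $u$ were deterministic.

\begin{lemma}[Reflection inequality]\label{lem:reflect}
Let $b\in\R^n$, and let $(v_a,c_a)\in\R^n\times\R$ be a finite list. Put $y_a=v_a\vee b$ and $u_a=y_a-v_a$. Let $a(\gamma)$ be the first index that maximizes $\ip\gamma{y_a}-c_a$, and let $u=u_{a(\gamma)}$. Then, for all $\lambda>0$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\lambda\ip\gamma u-\frac{\lambda^2}2|u|^2\Big)\le1 .
\end{equation}
Consequently, if $\max_a|u_a|\le s_0$, then for all $\beta>0$,
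\begin{equation}\label{eq:tail}
\E\big(\ip\gamma u-\beta|u|\big)^+\le\frac{2s_0}\beta\,e^{-3\beta^2/8}.
\end{equation}
\end{lemma}

\begin{proof}
Delete every index whose pair $(y_a,c_a)$ repeats an earlier one. This does not change $a(\gamma)$. Let $D_a$ be the set of $z\in\R^n$ for which $a$ is the only maximizer of $\ip z{y_a}-c_a$. The sets $D_a$ partition $\R^n$ up to a null set.

We have $u_a\ge0$, $y_a\ge b$ and $\ip{u_a}{y_a-b}=0$. Hence
\begin{equation}\label{eq:mono}
\ip{u_a-u_{a'}}{y_a-y_{a'}}=-\ip{u_a}{y_{a'}-b}-\ip{u_{a'}}{y_a-b}\le0 .
\end{equation}
If $z\in D_a$ and $z'\in D_{a'}$ with $a\ne a'$, adding the two strict optimality inequalities gives
\[
\ip{z-z'}{y_a-y_{a'}}>0 .
\]
By \eqref{eq:mono}, $z-z'\ne\lambda(u_a-u_{a'})$. In other words, the translated sets $D_a-\lambda u_a$ are still pairwise disjoint. Therefore
\[
1\ge\sum_a\PP(\gamma\in D_a-\lambda u_a)
=\sum_a\E\Big[\mathbf 1_{D_a}(\gamma)\,e^{\lambda\ip\gamma{u_a}-\lambda^2|u_a|^2/2}\Big],
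\]
which is \eqref{eq:mgf}.

For \eqref{eq:tail}, take $s=2^{-l}s_0$ and $\lambda=\beta/s$. On the event $\{s/2<|u|\le s\}$ we have $\lambda^2|u|^2/2-\lambda\beta|u|\le-3\beta^2/8$. Since $x^+\le e^{\lambda x}/\lambda$, inequality \eqref{eq:mgf} bounds the contribution of this event by $(s/\beta)e^{-3\beta^2/8}$. Sum over $l\ge0$.
\end{proof}

\subsection{All Layers}
Let $\cB\subset[-R,R]^n$ have at most $N$ elements, where $R\ge1$. A \emph{$k$-step system} is a $\cB$-valued adapted process $b_0,\dots,b_k$ on any filtered probability space. Its vector of Snell envelopes and its premiums are defined by $Y_k=U_k=b_k$ and
\[
Y_j=b_j\vee\E[Y_{j+1}\mid\cF_j],\qquad U_j=Y_j-\E[Y_{j+1}\mid\cF_j],\qquad j<k.
\]
To the system we attach the deterministic quantities
\[
y=\E Y_0=\E\sum_{j=0}^kU_j\in\R^n,\qquad \pi=\E\sum_{j=0}^k|U_j| .
\]

\begin{proposition}\label{prop:layers}
Let $\beta=2\sqrt{\log(4(k+1)NR\sqrt n)}$. Then
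\[
\E\sup\big(\ip\gamma y-\beta\pi\big)\le1,
\]
where the supremum is over all $k$-step systems.
\end{proposition}

\begin{proof}
Define compact convex subsets of $[-R,R]^n\times[0,\infty)$ by
\begin{align*}
\cS_0&=\mathrm{conv}\{(b,|b|):b\in\cB\},\\
\cS_{j+1}&=\mathrm{conv}\big\{\big(v\vee b,\ p+|(b-v)^+|\big):(v,p)\in\cS_j,\ b\in\cB\big\}.
\end{align*}
Conditional expectation preserves a compact convex set. By backward induction, the pair $(Y_j,\E[\sum_{l\ge j}|U_l|\mid\cF_j])$ lies in $\cS_{k-j}$ almost surely. Thus $(y,\pi)\in\cS_k$ for every system. Put
\begin{align*}
Z_j&=\max_{(v,p)\in\cS_j}\big(\ip\gamma v-\beta p\big),\\
Z_j^b&=\max_{(v,p)\in\cS_j}\big(\ip\gamma{v\vee b}-\beta p-\beta|(b-v)^+|\big).
\end{align*}
A linear function has the same maximum on a set and on its convex hull, so $Z_{j+1}=\max_bZ_j^b$.

Fix $j$ and $b$, and restrict the maximum defining $Z_j^b$ to a finite subset of $\cS_j$. At its first maximizer $(v,p)$, with $u=(b-v)^+$, the restricted maximum equals
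\[
\ip\gamma v-\beta p+\ip\gamma u-\beta|u|\le Z_j+\ip\gamma u-\beta|u| .
\]
Apply \eqref{eq:tail} with $c_a=\beta(p_a+|u_a|)$ and $s_0=2R\sqrt n$. Then let the finite subsets increase to a dense subset of $\cS_j$. Monotone convergence gives
\[
\E(Z_j^b-Z_j)^+\le\frac{4R\sqrt n}{\beta}e^{-3\beta^2/8}\le\frac1{(k+1)N}.
\]
Summing over $b$, we get $\E Z_{j+1}\le\E Z_j+1/(k+1)$. A deterministic vector $u=b$ also satisfies \eqref{eq:mgf}, and hence \eqref{eq:tail}, so $\E Z_0\le1/(k+1)$. It follows that $\E Z_k\le1$.
\end{proof}

\subsection{Functional Learning}
The depth enters Proposition \ref{prop:layers} only through a logarithm. We can therefore pass to continuous time, provided that the total premium $\pi$ stays bounded.

\begin{theorem}[Gaussian complexity]\label{thm:width}
Let Assumption \ref{ass:setting} hold. For all admissible payoffs $g_1,\dots,g_n$,
\[
\E\sup_{V\in\cV}\frac1n\sum_{i=1}^n\gamma_iV(g_i)\le C\rho_n .
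\]
\end{theorem}

\begin{proof}
Since $|V|\le4$, we may assume $\rho_n\le1$. Then $\kappa\le n$ in (C) and $m\le n$ in (B). Steps 1--4 treat (C). We fix an admissible model and approximate it by a $k$-step system, where $k$ and $\cB$ do not depend on the model.

\medskip\noindent{\bf Step 1 (a common compensator)}:
Choose a grid $t_0<\dots<t_J$ in $I$ such that restricting exercise to it lowers each $V_X(g_i)$ by at most $1/n$. We have no control over $J$. Write $X_j$ and $\cF_j$ for $X_{t_j}$ and $\cF_{t_j}$. Define the nondecreasing process $K$ by $K_0=0$ and
\[
K_{j+1}-K_j=(t_{j+1}-t_j)+\big|\E[\Delta_jX\mid\cF_j]\big|+\frac\kappa2\E\big[|\Delta_jX|^2\mid\cF_j\big].
\]
Then $K_{j+1}$ is $\cF_j$-measurable, and $\E K_J\le2+\kappa$ by \eqref{eq:norm}. For $g\in\cG_\kappa$, apply the conditional Jensen inequality to the convex function $g(t_j,\cdot)+\frac\kappa2|\cdot-X_j|^2$. Together with the Lipschitz bound, this yields
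\[
\E[g(t_{j+1},X_{j+1})\mid\cF_j]\ge g(t_j,X_j)-(K_{j+1}-K_j).
\]
Let $G_j=(g_i(t_j,X_j))_{i\le n}$. We have shown that $G_j^i+K_j$ is a submartingale for every $i$, with the same $K$.

\medskip\noindent{\bf Step 2 (reduction of the depth)}:
Call $j<J$ \emph{marked} if $\lfloor nK_{j+1}\rfloor>\lfloor nK_j\rfloor$, and call $J$ marked as well. Whether $j$ is marked is known at time $j$, and at most $nK_J$ indices below $J$ are marked. Put $k=\lceil(2+\kappa)n^3\rceil$. Let $\tau_0\le\dots\le\tau_{k-1}$ be the first $k$ marked indices, with $J$ repeated if necessary, and let $\tau_k=J$. These are stopping times.

Given a stopping time $\tau$ of $(\cF_j)$, let $\tau'$ be the first marked index that is at least $\tau$. Then $K_{\tau'}-K_\tau<1/n$, so optional sampling gives $\E G^i_{\tau'}\ge\E G^i_\tau-1/n$. Let $\tau''$ be the first $\tau_l$ that is at least $\tau$. It equals $\tau'$ unless $nK_J>k$, an event of probability at most $n^{-2}$. By the Cauchy--Schwarz inequality,
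\[
\E|G^i_{\tau''}-G^i_{\tau'}|\le2\|2+X^*\|_{L^2}/n\le8/n .
\]
The index $\min\{l:\tau_l\ge\tau\}$ is a stopping time of $(\cF_{\tau_l})_{l\le k}$. Conversely, every stopping time of this filtration gives one of the original model. Hence the value of stopping the sequence $(G^i_{\tau_l})_{l\le k}$ is within $10/n$ of $V_X(g_i)$.

\medskip\noindent{\bf Step 3 (finitely many sensors)}:
Put $R_0=n(k+1)$. Take a $1/R_0$-net of $[0,1]\times\{|x|\le R_0\}$ for the metric $|t-s|+|x-y|$, containing $(0,0)$ and having $N\le(CR_0^2)^{d+1}$ points. Let $\cB$ be the set of vectors $(g_i(t,x))_{i\le n}$ at these points. We may take $R=R_0+2$. The constant in Proposition \ref{prop:layers} then satisfies $\beta\le C\sqrt{d\log n}$.

Round $(t_{\tau_l},X_{\tau_l})$ to a nearest point of the net if $|X_{\tau_l}|\le R_0$, and to $(0,0)$ otherwise. Let $b_l\in\cB$ be the corresponding vector. This defines a $k$-step system for the filtration $(\cF_{\tau_l})$, and
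\[
\|b_l-G_{\tau_l}\|_\infty\le e:=R_0^{-1}+(1+X^*)\mathbf 1_{\{X^*>R_0\}},\qquad \E e\le 9/R_0 .
\]
Its value vector $y$ therefore satisfies
\begin{equation}\label{eq:close}
\max_i|y_i-V_X(g_i)|\le C/n .
\end{equation}

\medskip\noindent{\bf Step 4 (the total premium)}:
For $l<k$, the inequality $Y_{l+1}\ge b_{l+1}$ gives
\begin{equation}\label{eq:U}
0\le U_l\le\big(b_l-\E[b_{l+1}\mid\cF_{\tau_l}]\big)^+ .
\end{equation}
By Step 1 and optional sampling, $\|U_l\|_\infty\le\E[K_{\tau_{l+1}}-K_{\tau_l}+2e\mid\cF_{\tau_l}]$. Thus
\begin{equation}\label{eq:inf}
\E\sum_{l<k}\|U_l\|_\infty\le\E K_J+2k\,\E e\le C(1+\kappa).
\end{equation}
Since the premiums are nonnegative, their $\ell^1$ norms telescope:
\[
\E\sum_{l<k}\|U_l\|_1=\sum_{i=1}^n(y_i-\E b_k^i)\le Cn .
\]
Also $\E|U_k|\le C\sqrt n$. From $|u|^2\le\|u\|_\infty\|u\|_1$ and the Cauchy--Schwarz inequality we conclude that $\pi\le C\sqrt{(1+\kappa)n}$. This holds for every admissible model. Proposition \ref{prop:layers} and \eqref{eq:close} now give
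\[
\E\sup_{V\in\cV}\sum_i\gamma_iV(g_i)\le1+C\beta\sqrt{(1+\kappa)n}+\frac Cn\,\E\|\gamma\|_1\le Cn\rho_n .
\]

\medskip\noindent{\bf Step 5 (the other settings)}:
In (B), take $k=m-1$ and let the $\tau_l$ enumerate the exercise dates, repeating the last one if necessary. Steps 1 and 2 are not needed. By \eqref{eq:U}, $\E\|U_l\|_\infty\le C$, so \eqref{eq:inf} holds with $Cm$ on the right. The rest is unchanged.

In (L), let $\kappa=1/\rho_n\ge1$ and
\[
g^\kappa(t,x)=\sup_{z\in\R^d}\Big(g(t,x+z)-\frac\kappa2|z|^2\Big).
\]
This function has the same Lipschitz bound as $g$, it satisfies $g\le g^\kappa\le g+1/(2\kappa)$, and $g^\kappa(t,\cdot)+\frac\kappa2|\cdot|^2$ is a supremum of affine functions. After subtracting $g^\kappa(0,0)-g(0,0)$, it belongs to $\cG_\kappa$ and is uniformly within $1/(2\kappa)$ of $g$. By (C), the Gaussian average is at most $C/\kappa+C\sqrt{\kappa d\log n/n}\le C\rho_n$.
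\end{proof}

\begin{theorem}[Learning American prices]\label{thm:learn}
Let Assumptions \ref{ass:setting} and \ref{ass:data} hold. With probability at least $1-\delta$, all pairs $V',V''\in\cV$ satisfy
\begin{align}
\|V'-V''\|_{L^1(\mu)}&\le\|V'-V''\|_{L^1(\mu_n)}+C\rho_n+C\sqrt{\log(2/\delta)/n},\label{eq:L1}\\
\|V'-V''\|^2_{L^2(\mu)}&\le2\|V'-V''\|^2_{L^2(\mu_n)}+C\rho_n^2\log^3n+C\log(2/\delta)/n .\label{eq:L2}
\end{align}
Moreover, the least squares estimator satisfies
\begin{equation}\label{eq:risk}
\E\|\widehat V-V\|_{L^2(\mu)}^2\le C\big(\rho_n^2\log^3n+\sigma\rho_n\big).
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{eq:L1} and \eqref{eq:L2}, apply Lemma \ref{lem:known} to $\cH=\cV-\cV$, using Theorem \ref{thm:width}. By Lemma \ref{lem:dense}, the training loss of $\widehat V$ exceeds that of $V$ by at most $1/n$. Expanding the squares gives
\[
\|\widehat V-V\|^2_{L^2(\mu_n)}\le\frac{2\sigma}n\sum_i\gamma_i\big(\widehat V(g_i)-V(g_i)\big)+\frac1n .
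\]
By Theorem \ref{thm:width}, the right side has expectation at most $C\sigma\rho_n+1/n$. Combine this with \eqref{eq:L2} and integrate the tail bound in $\delta$.
\end{proof}

\begin{remark}
For convex payoffs, \eqref{eq:L1} has the following meaning. Draw $Cd\varepsilon^{-2}\log(d/\varepsilon)$ payoffs from $\mu$, where $\varepsilon\le1/2$. With probability at least $1-\varepsilon$, any two admissible models that agree on their prices agree within $\varepsilon$, on average, on a new payoff. The two models may have entirely different dynamics and filtrations.
\end{remark}

\section{Lower bounds for American option pricing}\label{sec:lower}
Define the minimax risk
\[
\mathcal R_n=\sup_\mu\ \inf_{\widetilde V}\ \sup_{V\in\cV}\ \E\|\widetilde V-V\|^2_{L^2(\mu)} .
\]
The infimum is over all estimators. They may know $\mu$ and need not take values in $\cV$.

\begin{theorem}[Optimality]\label{thm:lower}
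Let $\sigma\in[0,1]$, and take $\kappa=0$ in setting {\rm(C)}.
\begin{enumerate}
\item[\rm(i)] In {\rm(C)}, for every $d\ge1$ and $\theta>0$,
\[
\mathcal R_n\ge c_\theta\,n^{-\theta}\Big(\frac1n+\frac\sigma{\sqrt n}\Big).
\]
\item[\rm(ii)] Let $D=d$ in {\rm(C)} and $D=md$ in {\rm(B)}. If $d\ge C\log n$ and $n\ge D$, then
\[
\mathcal R_n\ge\frac c{\log n}\Big(\frac Dn+\sigma\sqrt{\frac Dn}\Big).
\]
\item[\rm(iii)] In {\rm(C)} with $d=1$, replace $\cV$ by the class of finite maxima of its elements. Then $\mathcal R_n\ge c/\log^4n$, even for $\sigma=0$.
\end{enumerate}
In setting {\rm(C)} these bounds already hold for martingales bounded by $1$ with $I=[0,1]$.
\end{theorem}

Together with \eqref{eq:risk}, part (i) identifies the minimax root-mean-square error for convex payoffs in every fixed dimension. It is $n^{-1/2+o(1)}$ for exact prices and $n^{-1/4+o(1)}$ at a fixed positive noise level.

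We need two lemmas. Say that a class \emph{contains a $(J,\alpha)$-cube} if there are admissible payoffs $g^1,\dots,g^J$ and a number $v_0$ such that, for every $s\in\{\pm1\}^J$, some member $V$ satisfies $V(g^j)=v_0+\alpha s_j$ for all $j$. The first lemma is Assouad's argument, see \cite{tsy}.

\begin{lemma}\label{lem:assouad}
If the class contains a $(J,\alpha)$-cube, and $J\ge2n$ or $4n\alpha^2\le J\sigma^2$, then $\mathcal R_n\ge\alpha^2/4$.
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on the $g^j$ and let $s$ be uniformly random. Flipping $s_j$ changes the law of the data by at most $n/J$ in total variation. If $\sigma>0$, the change is also at most $(n\alpha^2/(J\sigma^2))^{1/2}$, by Pinsker's inequality. Under either hypothesis it is at most $1/2$. Hence the sign of $\widetilde V(g^j)-v_0$ differs from $s_j$ with probability at least $1/4$, and the error at $g^j$ is then at least $\alpha$.
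\end{proof}

The second lemma shows that early exercise on one asset can imitate a payoff on $r$ assets. This is why the exponent does not improve in low dimension.

\begin{lemma}\label{lem:or}
Let $r,q\ge1$ be integers and $\eta=c_0(rq)^{-2}$, where $c_0>0$ is a small absolute constant. To functions $f_1,\dots,f_r:\mathbb Z/q\mathbb Z\to\{0,1\}$ one can assign a payoff $g_f\in\cG_0$ in dimension one, and to each random vector $z\in(\mathbb Z/q\mathbb Z)^r$ a martingale $X^z$ on $[0,1]$ bounded by $1$, such that
\[
V_{X^z}(g_f)=\eta\,\PP\big(f_l(z_l)=1\text{ for some }l\le r\big).
\]
\end{lemma}

\begin{proof}
Reveal $z$ at time $0$ and put $\xi_0=0$. Given $\xi_{l-1}$, let $y\in z_l/q+\mathbb Z$ satisfy $y\le\xi_{l-1}<y+1$. The law on $\{y,y+1\}$ with mean $\xi_{l-1}$ has variance at most $1/4$. The law on $\{y-1,y+2\}$ with the same mean has variance at least $2$. Draw $\xi_l$ from the mixture of these laws that has variance $1$. Then $\xi_l$ and $\xi_l^2-l$ are martingales, $|\xi_l|\le2l$, and $\xi_l\in z_l/q+\mathbb Z$. Set $X^z_t=\xi_{\lfloor rt\rfloor}/(2r)$, with a filtration that is constant between the dates $l/r$.

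Choose smooth $1$-periodic functions $\tilde f_l:\R\to[0,1]$ with $\tilde f_l(a/q)=f_l(a)$, $|\tilde f_l'|\le Cq$ and $|\tilde f_l''|\le Cq^2$. For $|x|\le1$ define
\[
g_f(t,x)=\frac{x^2}4-\frac t{16r}+\eta\sum_{l=1}^r\big(1-|rt-l|\big)^+\tilde f_l(2rx).
\]
For small $c_0$ we have $\partial_x^2g_f\ge0$, $|\partial_xg_f|\le1$ and $-1\le\partial_tg_f\le0$ almost everywhere. Extending with slope $1$ for $x>1$ and slope $-1$ for $x<-1$ gives $g_f\in\cG_0$.

Between two dates the reward does not increase and no information arrives, so it suffices to exercise at the dates. There the reward is $0$ for $l=0$, and for $l\ge1$ it is
\[
g_f(l/r,X^z_{l/r})=\frac{\xi_l^2-l}{16r^2}+\eta f_l(z_l).
\]
The first term has mean zero at every stopping time. It is therefore optimal to stop at the first $l$ with $f_l(z_l)=1$, or at $r$ if there is none.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
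For $h$ a power of two, let $E_h=\{\pm e_1,\dots,\pm e_h\}\subset\R^h$. We use a standard property of any $h\times h$ Hadamard matrix $H$. For $s\in\{\pm1\}^h$, the vector $w=h^{-3/2}H^\top s$ satisfies $\|w\|_1\le\sqrt h\,|w|=1$. It is thus the mean of a random element $\zeta$ of $E_h$, and
\begin{equation}\label{eq:had}
H\zeta\in\{\pm1\}^h,\qquad \E[H\zeta]=s/\sqrt h .
\end{equation}

\noindent{\bf Part (i)}:
It suffices to take $d=1$. Fix $r\ge4/\theta$, put $q=2h$ and $J=h^r$, and identify $\mathbb Z/q\mathbb Z$ with $E_h$. For $\mathbf j\in\{1,\dots,h\}^r$, let $g^{\mathbf j}$ be the payoff of Lemma \ref{lem:or} with $f_l(a)=(1-(Ha)_{j_l})/2$.

Given $s\in\{\pm1\}^J$, apply \eqref{eq:had} to the Hadamard matrix $H^{\otimes r}$ and the vector $-s$. Write the resulting $\zeta\in E_J$ as $z_1\otimes\dots\otimes z_r$ with $z_l\in E_h$, choosing uniformly among the $2^{r-1}$ factorizations. Changing the signs of two factors preserves the law of $z$. Hence the product of the $(Hz_l)_{j_l}$ over any nonempty proper subset of the indices $l$ has mean zero. By Lemma \ref{lem:or},
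\[
V_{X^z}(g^{\mathbf j})=\eta-\eta\,\E\prod_{l=1}^r\frac{1+(Hz_l)_{j_l}}2=\eta(1-2^{-r})+\eta2^{-r}J^{-1/2}s_{\mathbf j}.
\]
This is a $(J,\alpha)$-cube with $c_rJ^{-1-4/r}\le\alpha^2\le1/J$.

Let $J_0=\min(n,\sqrt n/\sigma)$, with $1/0=\infty$, and take the least $h$ for which $J\ge2J_0$. Lemma \ref{lem:assouad} applies, and $J\le2^{r+1}J_0$. Thus $\mathcal R_n\ge c_rJ_0^{-1}n^{-4/r}$, which proves (i).

\medskip\noindent{\bf Part (ii)}:
Put $m=1$ in setting (C). Let $p=\lfloor c_1d/\log n\rfloor$ for a small constant $c_1$, and let $\nu=n/(mp)$. Our hypotheses give $p\ge1$ and $\nu\ge1$. Let $h$ be the least power of two with $h\ge2\min(\nu,\sqrt\nu/\sigma)$. Then $h\le4n$, and so $m(2h)^p\le e^{Cc_1d}$. If $c_1$ is small, a random choice of points on the sphere gives unit vectors
\[
x_{l,z}\in\R^d,\qquad l\le m,\quad z=(z_1,\dots,z_p)\in E_h^p,
\]
whose pairwise inner products have absolute value at most $1/2$. For $l\le m$, $a\le p$ and $j\le h$, define
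\[
g^{l,a,j}(t,x)=\max\Big\{\big(|\ip{x_{l,z}}x|-\tfrac12\big)^+:\ (Hz_a)_j=1\Big\}\in\cG_0 .
\]
At $\pm x_{l',z}$ this payoff equals $1/2$ if $l'=l$ and $(Hz_a)_j=1$, and it equals $0$ otherwise.

Given signs $s_{l,a,j}$, choose random $z^1,\dots,z^m\in E_h^p$ with $\E(Hz^l_a)_j=s_{l,a,j}/\sqrt h$, using \eqref{eq:had}. In (B), let $X_{l/m}=x_{l,z^l}$. In (C), let $X_t=0$ for $t<1$ and $X_1=\pm x_{1,z^1}$ with an independent fair sign. Use the natural filtrations. In both cases
\[
V_X(g^{l,a,j})=\tfrac14\big(1+s_{l,a,j}/\sqrt h\big).
\]
This is a cube with $J=mph$ and $\alpha=1/(4\sqrt h)$. By the choice of $h$, Lemma \ref{lem:assouad} applies. It gives $\mathcal R_n\ge c/h\ge c(\nu^{-1}+\sigma\nu^{-1/2})$, which proves (ii).

\medskip\noindent{\bf Part (iii)}:
For an even $q\le C\log n$, a random choice gives $2n$ subsets $S\subset\mathbb Z/q\mathbb Z$ of size $q/2$ whose pairwise intersections have size at most $3q/8$. Use Lemma \ref{lem:or} with $r=1$, and let $g^S$ correspond to $f_1=\mathbf 1_S$. Let $V_S$ be the price functional when $z_1$ is uniform on $S$. Let $V_S'$ be the one when the law of $z_1$ is the equal mixture of the uniform laws on $S$ and on $\mathbb Z/q\mathbb Z$. Then $V_S(g^S)=\eta$ and $V_S'(g^S)=3\eta/4$, and both functionals are at most $3\eta/4$ on the other payoffs.

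For a subfamily $\mathcal I$ of these sets, take the maximum of all the $V'_S$ and of the $V_S$ with $S\in\mathcal I$. Its value at $g^S$ is $\eta$ if $S\in\mathcal I$ and $3\eta/4$ otherwise. This is a $(2n,\eta/8)$-cube with $\eta\ge c/\log^2n$, and Lemma \ref{lem:assouad} concludes the proof.
\end{proof}

\section{The American pricing operator and the exercise rule}\label{sec:op}
In \cite{bfzz} each training payoff comes with its whole price surface, and errors are measured along a process $X$ by
\[
\|u\|_{S^2}=\Big(\E\sup_{0\le t\le1}|u(t,X_t)|^2\Big)^{1/2}.
\]
Theorem \ref{thm:learn} holds for all pairs of models on a single event. It therefore applies at all points of the surface at once, and no covering of the output domain is needed. We state the result for convex payoffs.

\begin{definition}[Output operators]
For $L\ge1$, let $\mathfrak O_L$ be the class of maps $\Gamma$ from $\cG_0$ to functions on $[0,1]\times\R^d$ with the following properties.
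\begin{enumerate}
\item[\rm(a)] For each $(t,x)$, the functional $g\mapsto\Gamma g(t,x)$ is the price functional of some model of norm at most $L(1+|x|)$.
\item[\rm(b)] $|\Gamma g(t,x)-\Gamma g(s,y)|\le L|x-y|+L(1+|x|)|t-s|^{1/2}$ for all arguments.
\end{enumerate}
\end{definition}

For example, consider
\begin{equation}\label{eq:sde}
dX_t=\mathsf b(t,X_t)\,dt+\Sigma(t,X_t)\,dB_t,\qquad X_0=x_0 .
\end{equation}
Suppose that $\Lambda$ bounds $|x_0|$, $|\mathsf b(t,0)|$, $|\Sigma(t,0)|$ and the Lipschitz constants of $\mathsf b$ and $\Sigma$ in $x$, in the Euclidean and Frobenius norms. The operator $\Gamma g(t,x)=\sup_{t\le\tau\le1}\E[g(\tau,X_\tau^{t,x})]$ is the solution operator of the associated obstacle problem \cite{ek}. By the standard moment and stability estimates for \eqref{eq:sde}, it lies in $\mathfrak O_L$ for an $L$ that depends only on $\Lambda$.

\begin{theorem}[Operator]\label{thm:op}
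Let $g_1,\dots,g_n$ be independent samples from a law $\mu$ on $\cG_0$. With probability at least $1-1/n$, the following holds for all $\Gamma,\widehat\Gamma\in\mathfrak O_L$ and $\eta\ge0$ such that
\[
\frac1n\sum_{i=1}^n|\widehat\Gamma g_i(t,x)-\Gamma g_i(t,x)|^2\le\eta^2(1+|x|)^2\quad\text{for all }(t,x),
\qquad \epsilon:=\eta^2+\frac{d\log^4n}n\le1 .
\]
\begin{enumerate}
\item[\rm(i)] For all $(t,x)$,
\[
\int|\widehat\Gamma g(t,x)-\Gamma g(t,x)|^2\,\mu(dg)\le CL^3(1+|x|)^3\epsilon .
\]
\item[\rm(ii)] If $X$ solves \eqref{eq:sde} and $0<\theta<1/4$, then
\[
\Big(\int\|\widehat\Gamma g-\Gamma g\|_{S^2}^2\,\mu(dg)\Big)^{1/2}\le C'\epsilon^{1/4-\theta}.
\]
\item[\rm(iii)] Suppose also that $\Gamma$ is the pricing operator of $X$. Let $\alpha=\epsilon^{1/8-\theta/2}$ and
\[
\widehat\tau_g=\inf\{t:\widehat\Gamma g(t,X_t)\le g(t,X_t)+\alpha\}\wedge1 .
\]
Then $\int\big(V_X(g)-\E[g(\widehat\tau_g,X_{\widehat\tau_g})]\big)\,\mu(dg)\le C'\alpha$.
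\end{enumerate}
The constant $C'$ depends only on $L$, $\Lambda$ and $\theta$.
\end{theorem}

\begin{proof}
(i) For $\varrho=2^j$ with $j\ge0$, put $g_\varrho(t,x)=g(t,\varrho x)/\varrho$. This transformation preserves $\cG_0$, and $V_X(g)=\varrho V_{X/\varrho}(g_\varrho)$. Apply \eqref{eq:L2} to the image of $\mu$ with $\delta=2^{-j-1}/n$, and take a union bound over $j$. With probability at least $1-1/n$, for every $j$, the price functionals of any two models of norm at most $\varrho$ satisfy
\[
\|V'-V''\|^2_{L^2(\mu)}\le2\|V'-V''\|^2_{L^2(\mu_n)}+C\varrho^2\,\frac{d\log^4n+j}n .
\]
Choose the least $\varrho\ge L(1+|x|)$, and use (a) and $j\le\varrho$.

(ii) Let $D_t=(\widehat\Gamma g-\Gamma g)(t,X_t)$, and divide $[0,1]$ into $k=\lceil\epsilon^{-1/2}\rceil$ equal intervals. For $p\ge4$, the oscillation of $X$ on each interval has $L^p$ norm at most $C_{p,\Lambda}k^{-1/2}$, and $\|X^*\|_{L^p}\le C_{p,\Lambda}$. These constants do not depend on $d$. The largest of the $k$ oscillations thus has second moment at most $C_{p,\Lambda}^2k^{2/p-1}$. By (b) and (i),
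\[
\int\E\sup_t|D_t|^2\,d\mu\le2\sum_{j<k}\int\E|D_{j/k}|^2\,d\mu+C'k^{2/p-1}
\le C'\big(k\epsilon+k^{2/p-1}\big)\le C'\epsilon^{1/2-1/p}.
\]
Take $p\ge1/(2\theta)$.

(iii) The process $Y_t=\Gamma g(t,X_t)$ is the Snell envelope. It is a martingale up to $\tau^*=\inf\{t:Y_t=g(t,X_t)\}$, so $V_X(g)=\E Y_{\widehat\tau_g\wedge\tau^*}$. On the event $\{\sup_t|D_t|\le\alpha\}$ we have $\widehat\tau_g\le\tau^*$ and, by continuity, $Y_{\widehat\tau_g}\le g(\widehat\tau_g,X_{\widehat\tau_g})+2\alpha$. Both $|Y_t|$ and $|g(t,X_t)|$ are at most $C'(1+X^*)$. Hence
\[
V_X(g)-\E[g(\widehat\tau_g,X_{\widehat\tau_g})]\le2\alpha+\frac{C'}\alpha\,\E\Big[(1+X^*)\sup_t|D_t|\Big].
\]
Integrate against $\mu$ and apply the Cauchy--Schwarz inequality. Since the bound in (ii) equals $C'\alpha^2$, the claim follows.
\end{proof}

\section{Scope of the results}\label{sec:scope}
Theorems \ref{thm:learn} and \ref{thm:op} apply to any training method that returns an admissible candidate with small training error. The candidate may be a Snell network of any size, or the pricing operator of \eqref{eq:sde} with coefficients given by arbitrarily large networks that obey the bound $\Lambda$. The guarantees concern the amount of data, and the error is averaged over the distribution from which the training payoffs were drawn. We claim no polynomial bound on the size of the fitted network or on the time needed to find it.

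The rates of Theorem \ref{thm:learn} are optimal for convex payoffs and for Bermudan options, in the senses of Theorem \ref{thm:lower}. For general Lipschitz payoffs with continuous exercise, we have shown only that the exponent of $1/\varepsilon$ lies between $2$ and $3$. We do not claim that the exponents in Theorem \ref{thm:op}(ii) and (iii) are optimal.

\end{document}
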